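\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{define}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cut}{cut}

\title{Exact Values of Acyclic All-Pay Bidding Games\\ with Rational Payoffs Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an all-pay bidding game, two players bid for the right to decide who moves next, and each pays the bid to the other. With a given number of chips, a finite acyclic game can be solved by backward induction. We show that no exact algorithm exists for real-valued bidding when terminal positions may carry rational payoffs. There is a single finite acyclic graph on which it is undecidable, given the payoffs, whether the game with equal budgets is fair. The games we construct have a value, which is independent of the tie-breaking rule and is the limit of the discrete values. As a result, it is also undecidable whether a player with a fixed deficit of chips ever becomes the favorite as the number of chips grows. The proof uses the Toeplitz structure of the payoff matrices to make auctions compute convolutions, and then encodes Diophantine equations in sums of unit fractions.
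\end{abstract}

\section{Introduction}

Any two-player game can be turned into a bidding game by auctioning off each turn. When only the higher bidder pays, the result is a Richman game, and there is a complete theory \cite{LLPU,LLPSU}. Each position has a threshold, and a player whose share of the money exceeds her threshold can force a win. In a finite acyclic game the thresholds are rational, and are found by averaging backward from the end. Allowing several possible final payoffs adds no difficulty, since each payoff level has its own threshold. Develin and Payne \cite{DP} showed that the real-valued theory also governs play with whole chips: in a finite game with enough chips, the players can confine themselves to the moves it recommends.

Menz, Wang and Xie \cite{MWX} began the study of the all-pay version, in which both bids change hands. Here the players have to randomize. Those authors observed that the payoff matrix of a turn is Toeplitz. For the games they call precise, they proved that reversing the optimal strategy of the player who wins ties gives an optimal strategy for her opponent, and from this they derived an algorithm for any given number of chips. They chose their rules with a later extension to real-valued bidding in mind.

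Since then, Avni, Jecker and \v{Z}ikeli\'c \cite{AJZ} have solved real-valued all-pay mean-payoff games on strongly connected graphs, while noting that games of reaching a target remain unsolved. Avni, Ibsen-Jensen and Tkadlec \cite{AIT} studied games with rational terminal payoffs in which the bids go to a bank. On acyclic graphs they computed the budget needed to win with certainty, and gave an approximation scheme. Brice et al.\ \cite{BGH} compute the budgets that win with certainty in bounded time under any linear payment rule. What has been missing is an all-pay counterpart of Richman's calculus, that is, a finite procedure that determines exactly what a position is worth.

Our purpose is to show that, for the rules of \cite{MWX} with rational terminal payoffs, there is no such procedure. This holds even for games that end within a fixed number of turns.

\subsection{A Game of Two in a Row}

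A small example shows where the difficulty begins. Alice wins if she makes the next two moves, and Bob wins otherwise. Ties go to the richer player, and to Alice if the piles are equal. Alice has $70$ chips and Bob has $30$.

\textit{Second Move.} The richer player can bid everything and take this move. Alice therefore needs to arrive with at least $50$ chips.

\textit{First Move.} Alice must win the bid, but by a margin of at most $20$. A bid of $30$ succeeds when Bob bids from $10$ to $30$, and a bid of $9$ succeeds when he bids from $0$ to $9$. Tossing a coin between them wins half the time. She cannot do better, because no bid succeeds against both $0$ and $21$.

If Alice's lead is smaller, she needs more bids to cover all of Bob's. With many chips and a share $(1+t)/2$ of them, she wins with probability $1/n$ when $1/(n+1)<t<1/n$. (A similar staircase for bids paid to a bank appears in \cite[Theorem 5.1]{AIT}.) Thus a game of two turns already distinguishes all of the positive integers. We will see that further turns can do arithmetic with them.

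\subsection{Overview of Results}

We keep the rules of \cite{MWX}: the players may have different moves, the higher bidder decides who moves, and each bid is paid to the opponent. As in \cite{AIT}, a terminal position carries a rational payoff. A payoff in $[0,1]$ can be read as the probability that Alice is declared the winner, and we call the game \textbf{fair} if its value with equal real-valued budgets is $1/2$.

Our main result, Theorem \ref{main}, converts any polynomial equation with integer coefficients into a finite acyclic game that has a value with equal budgets. This value is exactly $1/2$ if the equation has no integer solution, and is greater than $1/2$ if it has one. Theorem \ref{fixed} then shows that fairness is undecidable on one fixed graph, with only the payoffs as input. Corollary \ref{discrete} gives the consequence for whole chips. Although each chip count can be solved, no algorithm can tell from the payoffs whether Alice, starting a fixed number of chips behind, is the favorite for some chip count.

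The proof rests on a positive result, Theorem \ref{calculus}. After rescaling and truncation, the value functions of acyclic games include a class of monotone functions closed under sums, maxima, minima and convolutions. Convolution comes from the Toeplitz structure. When losing the bid ends the game, the value of a turn is the reciprocal of a renewal function, and we can isolate a single term of that function. Differences of the functions in our class then define open sets of real numbers that can be intersected and added, and one more auction tests whether such a set is empty.

Section 2 analyzes a single turn, Section 3 builds the class of functions, and Section 4 encodes equations as open sets. Section 5 draws the conclusions. Our construction needs payoffs other than $0$ and $1$, and we do not settle the case of games that end only in a win or a loss.

\section{Strategies in a Single Turn}

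A \textbf{game} $G$ is a finite acyclic directed graph with a starting vertex and with edges colored red and blue. A vertex with no outgoing edges is \textbf{terminal} and carries a rational payoff. Every other vertex has an outgoing edge of each color. Player $A$ moves along red edges and maximizes the expected payoff, while player $B$ moves along blue edges and minimizes it. The \textbf{depth} of $G$ is the length of its longest path.

We write $G_{a,b}$ for the game in which $A$ holds $a$ chips and $B$ holds $b$. In each turn $A$ bids some $j\in\{0,\dots,a\}$ and $B$ simultaneously bids some $i\in\{0,\dots,b\}$. The chip counts become $(a-j+i,\,b+j-i)$, and the higher bidder decides who moves. A tie goes to the richer player, or to a designated player if $a=b$. Let $v(G_{a,b})$ be the value. If $\mathcal S_A(G)$ and $\mathcal S_B(G)$ are the positions to which $A$ and $B$ can move, put
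\[
P(a,b)=\max_{G'\in\mathcal S_A(G)}v(G'_{a,b}),\qquad Q(a,b)=\min_{G'\in\mathcal S_B(G)}v(G'_{a,b}).
\]
Then $v(G_{a,b})$ is the value of the matrix game whose entry is $\max(P,Q)$ if $A$ wins the bid and $\min(P,Q)$ if $B$ does, in each case evaluated at the new chip counts.

\begin{lemma}\label{basics}
The following hold for every game $G$.
\begin{itemize}
\item[(a)] For fixed $a+b$, the value $v(G_{a,b})$ is nondecreasing in $a$.
\item[(b)] Applying an increasing affine map to all payoffs applies the same map to all values.
\item[(c)] Let the \textbf{dual} $G^*$ be obtained by exchanging the colors, negating the payoffs and changing the designated player. Then $v(G^*_{a,b})=-v(G_{b,a})$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (b) and (c) are immediate. For (a), use induction on the depth. In passing from $(a,b)$ to $(a+1,b-1)$, player $A$ gains a possible bid and $B$ loses one. For each pair of bids legal in both games, $A$ ends with one more chip, and she still wins the bid if she won it before.
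\end{proof}

The next lemma solves a turn that $A$ cannot afford to lose. The two optimal strategies in its proof are reverses of one another, in the spirit of the Reverse Theorem of \cite{MWX}.

\begin{lemma}\label{renewal}
Let $a>b$. Suppose that the matrix entry for the bids $j$ and $i$ is $0$ when $j<i$ and $\alpha_{j-i}$ when $j\ge i$, where $\alpha_0\ge\dots\ge\alpha_a\ge0$ and $\alpha_0>0$. Let $\Delta_1,\Delta_2,\dots$ be independent random variables in $\{1,\dots,a+1\}$ with $\Pr(\Delta_n>j)=\alpha_j/\alpha_0$ for $0\le j\le a$. Then the value of the turn is $\alpha_0/U$, where
\[
U=1+\sum_{n\ge1}\Pr(\Delta_1+\dots+\Delta_n\le b).
\]
\end{lemma}

\begin{proof}
Let $r_i$ be the probability that $i$ is one of the partial sums $0,\Delta_1,\Delta_1+\Delta_2,\dots$, so that $U=r_0+\dots+r_b$. Conditioning on the last partial sum not exceeding $j$ gives the usual renewal identity
\[
\sum_{i=0}^{j}r_i\,\alpha_{j-i}=\alpha_0\qquad(0\le j\le a).
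\]
Hence if $B$ bids each $i\le b$ with probability $r_i/U$, no bid earns $A$ more than $\alpha_0/U$. If $A$ bids $b-m$ with probability $r_m/U$ for $0\le m\le b$, then against the bid $i$ she earns $U^{-1}\sum_{m\le b-i}r_m\alpha_{b-i-m}=\alpha_0/U$.
\end{proof}

We will work throughout with many chips. A function of $(a,b)$ \textbf{tends to $w$ at $x$} if it converges to $w$ whenever $a+b\to\infty$ and $a/(a+b)\to x$, for either choice of designated player. We write $v_G(x)=w$ when $v(G_{a,b})$ tends to $w$ at $x$.

Under \textbf{real-valued bidding}, a bid may be any real number from $0$ up to the bidder's budget. We pass to this setting by rounding, much as in \cite[Theorem 4.1]{AIT}.

\begin{lemma}\label{rounding}
Suppose that $G$ has depth at most $d$ and that $v_G(1/2)=w$. Then the real-valued game with equal budgets has value $w$ under every tie-breaking rule, and
\[
v(G_{n,n+2d})\le w\le v(G_{n+2d,n})\qquad\text{for all }n\ge0.
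\]
\end{lemma}

\begin{proof}
We claim that if the total budget is $a+b$ and $A$ holds at least $a+d$, then she can guarantee $v(G_{a,b})$ in the real-valued game. This is trivial if $G$ is terminal. Otherwise she draws $j$ from an optimal strategy for $G_{a,b}$ and bids $j+1$. Suppose that $B$ bids $y$, and let $i=\lfloor y\rfloor\le b$. Then $A$ is left with at least $(a-j+i)+(d-1)$. By induction she can guarantee $P$ if she moves and $Q$ if $B$ moves, both evaluated at $(a-j+i,\,b+j-i)$. She therefore always gets at least $\min(P,Q)$. When $j\ge i$ she wins the bid outright and gets $\max(P,Q)$. This is at least the matrix entry, which proves the claim.

The same claim holds for $B$. Scaling both budgets to $n+d$, we see that $A$ can guarantee at least $v(G_{n,n+2d})$ and $B$ can guarantee at most $v(G_{n+2d,n})$. Both bounds converge to $w$.
\end{proof}

\section{Building Value Functions}

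\subsection{Realizing Curves}

We will not try to describe the whole value function of a game. It is enough to control the part that lies between two payoff levels. For $l<u$, write $\cut_{l,u}(y)=\max(l,\min(u,y))$.

\begin{define}
A \textbf{curve} is a nondecreasing right-continuous function $F:\mathbb R\to\mathbb R$ that equals a rational $l$ to the left of some bounded closed interval, and a rational $u>l$ to the right of it. We say that $F$ \textbf{lives on} that interval and has \textbf{range} $[l,u]$. If $F$ lives inside $(0,1)$, a game $G$ \textbf{realizes} $F$ when $\cut_{l,u}v(G_{a,b})$ tends to $F(x)$ at every continuity point $x\in(0,1)$ of $F$. The realization is \textbf{floored} if $v(G_{a,b})\ge l$ always holds, and \textbf{capped} if $v(G_{a,b})\le u$ always holds.
\end{define}

By Lemma \ref{basics}(a), it suffices to check convergence on a dense set of points. A game realizing $F$ also realizes its cut to any rational subinterval of its range. By Lemma \ref{basics}(b), we may replace $F$ by $\lambda F+\mu$ for rational $\lambda>0$ and $\mu$, by changing the payoffs on a copy of the graph. We do this without further comment. In particular, $F$ can be normalized to be the distribution function $F_X$ of a bounded random variable $X$. The dual game realizes the right-continuous version of $-F(1-x)$, and duality exchanges floored and capped realizations. For an increasing affine map $\phi$ we write $\phi_*F=F\circ\phi^{-1}$, so that $\phi_*F_X=F_{\phi(X)}$.

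Our basic construction is the game $\Lambda=\Lambda(G^1,\dots,G^k)$. Its starting vertex has one red edge, to a terminal with payoff $0$. It has blue edges to $G^1,\dots,G^k$ and to a terminal with payoff $1$. Thus
\[
P(a,b)=0,\qquad Q(a,b)=\min\bigl(1,v(G^1_{a,b}),\dots,v(G^k_{a,b})\bigr),
\]
and all values of $\Lambda$ are at most $1$. The hypothesis of the next proposition holds, for instance, when $k=1$ and $G^1$ realizes $F_X$.

\begin{prop}\label{formula}
Let $X$ take values in $[p,q]\subset(0,1)$, and suppose that $\cut_{0,1}Q$ tends to $F_X(x)$ at each continuity point $x\in(0,1)$. Put $Y_n=(1+X_1+\dots+X_n)/(n+1)$, where the $X_i$ are independent copies of $X$. If $\max(1/2,q)<x<1$ and $x$ is not an atom of any $Y_n$, then
\[
v_\Lambda(x)=\Bigl(1+\sum_{n\ge1}\Pr(Y_n>x)\Bigr)^{-1}.
\]
\end{prop}

\begin{proof}
Let $N=a+b\to\infty$ and $a/N\to x$. For large $N$ we have $a>b$ and $Q(a,b)>0$. If $B$ wins the bid then $A$ gains chips, so $Q$ stays positive and the matrix entry is $0$. Lemma \ref{renewal} therefore applies with $\alpha_j=\cut_{0,1}Q(a-j,b+j)$, and $\alpha_0\to1$.

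For all but countably many $s\in(0,x)$ we have $\Pr(\Delta_1>sN)\to F_X(x-s)$. So $\Delta_1/N$ converges in distribution to $x-X$, and
\[
\Pr(\Delta_1+\dots+\Delta_n\le b)\longrightarrow\Pr\Bigl(\sum_{i=1}^n(x-X_i)<1-x\Bigr)=\Pr(Y_n>x).
\]
Choose $r$ with $r(x-q)>1$. For large $N$ the term with $n=r$ is at most $1/2$, so by independence the $n$th term is at most $2^{-\lfloor n/r\rfloor}$. Dominated convergence finishes the proof.
\end{proof}

When $X$ is concentrated in a small interval, the first terms of this sum vary on disjoint intervals, and we can read them off separately.

\begin{define}
An interval $[p,q]\subset(0,1)$ is \textbf{short} if $q-p\le\frac1{10}\min(p,1-q)$.
\end{define}

Subintervals of short intervals are short, and so are their images under affine maps of $[0,1]$ into itself. To keep track of the reciprocal in Proposition \ref{formula}, put
\[
M_\lambda(y)=\frac{\lambda y}{1-y+\lambda y}\qquad(0\le y\le1,\ \lambda>0).
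\]
This map multiplies the odds $y/(1-y)$ by $\lambda$. Hence $M_\lambda\circ M_\mu=M_{\lambda\mu}$ and $1-M_\lambda(1-y)=M_{1/\lambda}(y)$. For $U_0>U_1>0$, a direct computation shows that
\begin{equation}\label{mobius}
\frac1{U_0-(U_0-U_1)y},\quad\text{normalized to have range $[0,1]$, equals}\quad M_{U_1/U_0}(y).
\end{equation}

\begin{corollary}\label{windows}
In Proposition \ref{formula}, suppose that $[p,q]$ is short. Then $\Lambda$ gives a capped realization of $M_{1/2}\circ F_{(1+X)/2}$. If $p>1/4$, it also realizes $1/(3-F_{Y_2})$.
\end{corollary}

\begin{proof}
The variable $1-Y_n$ lies in $J_n=\frac n{n+1}[1-q,1-p]$. Since $(1-p)/(1-q)\le11/10<9/8$, the interval $J_1$ lies strictly to the left of $J_2$, and $J_2$ lies strictly to the left of $\frac34(1-q)$, hence of every later $J_n$. Moreover $J_1\subset(0,\min(1/2,1-q))$, and the same is true of $J_2$ if $p>1/4$.

So Proposition \ref{formula} applies when $1-x$ is in a neighborhood of $J_1$, where it gives $1/(2-F_{Y_1}(x))$. If $p>1/4$ it also applies in a neighborhood of $J_2$, where it gives $1/(3-F_{Y_2}(x))$. Each of these curves attains both ends of its range within its neighborhood, so Lemma \ref{basics}(a) takes care of all other $x$. The first curve has top value $1$, and by \eqref{mobius} its normalization is $M_{1/2}\circ F_{Y_1}$.
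\end{proof}

Let $\Lambda^*$ be the dual construction: dualize the inputs, apply $\Lambda$, and dualize again. From a realization of $F_X$ on a short interval it produces a floored realization of $M_2\circ F_{X/2}$. The two distortions cancel, which lets us copy a curve exactly.

\begin{lemma}\label{copy}
Put $\phi^-(x)=(1+x)/4$ and $\phi^+(x)=(2+x)/4$. Let $F_1$ and $F_2$ be realized curves living on the same short interval.
\begin{itemize}
\item[(a)] The curve $\phi^-_*F_1$ has a floored realization, and $\phi^+_*F_1$ has a capped realization.
\item[(b)] If both given realizations are floored, then $\phi^-_*\min(F_1,F_2)$ is realized. If both are capped, then $\phi^+_*\max(F_1,F_2)$ is realized.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply $\Lambda$ and then $\Lambda^*$, or apply them in the opposite order.

For (b), let $G^i$ be a floored realization of $F_i$, with range $[l_i,u_i]$. After a common change of payoffs, $\min(l_1,l_2)=0$ and $\min(u_1,u_2)=1$. Since $v(G^i_{a,b})\ge l_i$, the game $\Lambda(G^1,G^2)$ has $Q(a,b)=\min_i\cut_{l_i,u_i}v(G^i_{a,b})$, which tends to $\min(F_1,F_2)$. Apply Corollary \ref{windows} and then $\Lambda^*$. The statement about maxima is dual.
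\end{proof}

\subsection{Staircases and Ramps}

Let $H_\theta$ be the indicator function of $[\theta,\infty)$, which we call a \textbf{step}.

\begin{lemma}\label{steps}
The step $H_\theta$ is realized for every rational $\theta\in(0,1)$. For rational $\theta\in[1/2,1)$, so is the \textbf{staircase at $\theta$}: the curve with range $[0,1]$ whose value at $\theta+(1-\theta)t$ is $0$ for $t\le0$, and is $1/n$ for $1/(n+1)\le t<1/n$.
\end{lemma}

\begin{proof}
A vertex with a red edge to payoff $1$ and a blue edge to payoff $0$ realizes $H_{1/2}$, since the richer player can bid everything. Suppose that $H_\theta$ is realized, with $\theta\ge1/2$. In Proposition \ref{formula} we then have $Y_n=\theta+(1-\theta)/(n+1)$, and the formula gives the staircase for $t>0$. Monotonicity gives it for $t\le0$.

Cutting the staircase to $[1/(n+1),1/n]$ gives a step at the point $\theta'$ with $1-\theta'=\frac n{n+1}(1-\theta)$. Every rational number in $(0,1)$ is a telescoping product of fractions $n/(n+1)$, so we reach all rational $\theta\in[1/2,1)$. Duality gives the remaining steps.
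\end{proof}

Our second construction uses uniform bids, as in the classical all-pay auction \cite{BKV}.

\begin{prop}\label{average}
If $F_X$ is realized and lives on a short interval, then there is a game $G$ with
\[
v_G(x)=\int_{4x-2}^{4x-1}F_X(s)\,ds\qquad(1/4<x<3/4).
\]
In particular, $v_G(1/2)=1-\mathbb EX$.
\end{prop}

\begin{proof}
Take a floored realization $G^-$ of $F^-=\phi^-_*F_X$ and a capped realization $G^+$ of $F^+=\phi^+_*F_X$. Note that $F^+(s)=F^-(s-1/4)\le F^-(s)$. Give the starting vertex of $G$ red edges to $G^+$ and to payoff $0$, and blue edges to $G^-$ and to payoff $1$. At all but countably many points, $P$ tends to $F^+$ and $Q$ tends to $F^-$. So $\max(P,Q)$ and $\min(P,Q)$, viewed as step functions of $A$'s share of the $N$ chips, converge in $L^1$ to $F^-$ and $F^+$.

Let $A$ bid uniformly from $0$ to $\lfloor N/4\rfloor$, which she can afford for large $N$. Against a fixed bid $yN$, each resulting chip count has probability $O(1/N)$. Up to an error that vanishes uniformly in $y$, her payoff for $y\le1/4$ is therefore
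\[
4\int_{x+y-1/4}^{x}F^-+4\int_x^{x+y}F^+=4\int_{x-1/4}^xF^-,
\]
and for $y>1/4$ it is $4\int_{x+y-1/4}^{x+y}F^+\ge4\int_{x-1/4}^xF^-$. If instead $B$ bids uniformly and $A$ bids $yN$, the payoff is $4\int_{x-y}^xF^-+4\int_x^{x-y+1/4}F^+$ for $y\le1/4$, and $4\int_{x-y}^{x-y+1/4}F^-$ for $y>1/4$. Both are at most $4\int_{x-1/4}^xF^-$. This number is the stated integral.
\end{proof}

Taking $X=1/2$ gives the value function $\cut_{0,1}(4x-3/2)$ on $(1/4,3/4)$. Its cut to $[1/2,3/5]$ is a realized curve that rises linearly across the short interval $[1/2,21/40]$.

\begin{remark}
Already the values need not be algebraic. The staircase at $1/2$, cut to $[0,1/10]$ and normalized, lives on the short interval $[1/2,6/11]$. It is the distribution function of a variable equal to $\frac12+\frac1{2(n+1)}$ with probability $\frac{10}{n(n+1)}$, for $n\ge10$. Proposition \ref{average} then gives a game of depth five, with rational payoffs, whose value with equal budgets is
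\[
5\sum_{m\ge11}\frac1{m^2}=\frac{5\pi^2}6-5\sum_{m=1}^{10}\frac1{m^2}.
\]
Transcendental values are known in other games with real-valued actions; see \cite[Section 4.3]{BGV}.
\end{remark}

\subsection{Operations on Curves}

Each of our constructions moves and shrinks the curve it acts on. To keep several curves aligned, we carry all of them through every step.

\begin{define}
A finite list of curves is \textbf{realizable} if there is an increasing affine map $\phi$ with rational coefficients such that, for each $F$ in the list, $\phi_*F$ is realized and lives on a short interval.
\end{define}

By Lemma \ref{copy}(a), we may replace $\phi$ by $\phi^\pm\circ\phi$. The map $\phi^+$ is a contraction with fixed point $2/3$. So for any bounded closed interval $I$, we can arrange that $\phi(I)$ is short and lies inside $(1/2,3/4)$. We call this \textbf{shrinking} the list.

\begin{prop}\label{operations}
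Let $F$ and $F'$ belong to a realizable list. Let their normalizations be $F_X$ and $F_{X'}$, with $X$ and $X'$ independent. The list stays realizable when any of the following is added to it, all constants being rational:
\begin{itemize}
\item[(a)] $\lambda F+\mu$ with $\lambda>0$, a cut of $F$ to a subinterval of its range, or any step $H_\theta$;
\item[(b)] $\min(F,F')$ or $\max(F,F')$;
\item[(c)] a translate $F_{X+c}$, or the convolution $F_{X+X'}$;
\item[(d)] $F+F'$.
\end{itemize}
\end{prop}

\begin{proof}
In (a) only the step needs comment. We shrink until $\phi(\theta)\in(0,1)$ and use Lemma \ref{steps}.

For (b), shrink until $F$ and $F'$ are carried to a common short interval. Apply Lemma \ref{copy}(a) to the whole list to make all realizations floored. Then apply it again to the whole list, and apply Lemma \ref{copy}(b) to the pair. Maxima are handled dually.

Before proving (c), we note that (a) and (b) give mixtures of separated variables. If $X<c<X'$ always holds, with $c$ rational, and $p\in(0,1)$ is rational, then
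\begin{equation}\label{mix}
pF_X+(1-p)F_{X'}=\max\bigl(pF_X,\ \min(p+(1-p)F_{X'},\,H_c)\bigr).
\end{equation}
Call two variables \textbf{far apart} if they take values in two intervals of the same length $L$ whose left endpoints differ by more than $2L$.

\medskip
\noindent\textit{Claim.} Suppose that a realizable list contains $F_{X_i}$ and $F_{X_i'}$ for $1\le i\le k$, and that each pair $X_i,X_i'$ is independent and far apart. Then the list of the curves $F_{X_i+X_i'}$ is realizable.
\medskip

To prove the Claim, add the mixtures $\frac12(F_{X_i}+F_{X_i'})$ by \eqref{mix}, shrink, and apply the second part of Corollary \ref{windows} to each mixture. The sum of two independent copies of the mixture falls into three disjoint intervals, with probabilities $1/4$, $1/2$ and $1/4$. Conditioned on the middle one, it is distributed as $X_i+X_i'$. So cutting $1/(3-F_{Y_2})$ to $[4/11,4/9]$ leaves
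\[
\frac1{\frac{11}4-\frac12F_Y},\qquad\text{where }Y=\frac{1+\phi(X_i)+\phi(X_i')}3.
\]
Here $Y$ is the image of $X_i+X_i'$ under an affine map that does not depend on $i$, and it takes values in a short interval. By \eqref{mobius}, the list of the curves $F_{Z_i}:=M_{9/11}\circ F_{X_i+X_i'}$ is realizable.

Now add a step at a constant $\theta$ far apart from every $Z_i$, and run the dual argument on the pairs $Z_i,\theta$. It requires a short interval below $3/4$, which shrinking provides. It yields the list of the curves $M_{11/9}\circ F_{Z_i+\theta}=F_{X_i+X_i'+\theta}$. The common translation by $\theta$ can be absorbed into $\phi$, and the Claim follows.

To add $F_{X+c}$, take $\theta$ large, pair each member of the given list with the constant $\theta$, and also pair $X$ with $\theta+c$. Apply the Claim and absorb $\theta$. To add $F_{X+X'}$, first add $F_{X'+\theta}$ for a large $\theta$. Then pair each member of the original list with $\theta$, pair $X$ with $X'+\theta$, and argue in the same way. This proves (c).

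For (d), the normalization of $F+F'$ is $pF_X+(1-p)F_{X'}$ for some rational $p\in(0,1)$. Take $\theta$ large. Let $W$ be $X$ with probability $p$ and $X'+\theta$ otherwise, and let $W'$ be independent and uniform on $\{-\theta,0\}$. We can add $F_W$ and $F_{W'}$ by (c) and \eqref{mix}, and then add $F_{W+W'}$. The sum falls into three disjoint intervals, near $-\theta$, $0$ and $\theta$. Cutting $F_{W+W'}$ to $[p/2,(1+p)/2]$ selects the middle one, and normalizing gives $pF_X+(1-p)F_{X'}$.
\end{proof}

We now choose our starting curves. A \textbf{ramp} is a curve $t\mapsto\cut_{l,u}(t)$ with $l<u$ rational. The \textbf{mirror image} of $F$ is the right-continuous version of $-F(-t)$. For $j\ge0$ put $c_j=10(1-2^{-j})$, and let $S_j$ be the curve that vanishes for $t\le0$, is constant for $t\ge1/44$, and satisfies
\[
S_j(t)=\frac1{n-c_j}\qquad\text{for }\ \frac1{4n+4}\le t<\frac1{4n},\quad n\ge10.
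\]

\begin{define}
Let $\mathcal M$ be the smallest class of curves that contains the rational steps, the ramps, and the curves $S_j$ and their mirror images, and that is closed under the operations of Proposition \ref{operations}.
\end{define}

By induction on the operations, $\mathcal M$ is closed under mirror images.

\begin{theorem}\label{calculus}
Every finite list of curves in $\mathcal M$ is realizable. The games and the map $\phi$ can be computed from expressions for the curves.
\end{theorem}

\begin{proof}
All of the constructions above are effective, so by Proposition \ref{operations} it suffices to treat finitely many starting curves. Fix $r$. For $0\le j\le r$, cut the staircase at $\theta=1-2^{j-r-1}$ to $[0,1/10]$. The result lives on the short interval $[\theta,\theta+(1-\theta)/11]$, and its normalized values are $10/n$. Apply the first part of Corollary \ref{windows} $j$ times. Each application halves distances to the point $1$, and the values become
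\[
M_{2^{-j}}(10/n)=\frac{10\cdot2^{-j}}{n-c_j}.
\]
Thus we realize $\phi_*S_j$ with $\phi(t)=1-2^{-r-1}(1-4t)$, and this map is the same for every $j$.

The dual games realize the images under $\phi$ of rational translates of the mirror images of the $S_j$. The linear curve found after Proposition \ref{average} is, up to a change of payoffs, the image under $\phi$ of some ramp. Translating, adding translates of this ramp, and cutting now give the mirror images themselves and any desired ramps.
\end{proof}

\subsection{Constructible Sets}

Let $\mathcal V$ be the set of differences $F-F'$ with $F,F'\in\mathcal M$. It is a vector space over $\mathbb Q$ containing $\mathcal M$ and the rational constants. It is closed under maxima, and hence under minima and absolute values, because
\[
\max(F_1-F_1',\,F_2-F_2')=\max(F_1+F_2',\,F_2+F_1')-(F_1'+F_2').
\]

\begin{define}
A set of real numbers is \textbf{constructible} if it equals $\{t:f(t)>0\}$ for a continuous, nonnegative, compactly supported $f\in\mathcal V$. It is specified by an expression for $f$.
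\end{define}

\begin{lemma}\label{sets}
If $\Omega$ and $\Omega'$ are constructible, then so are $\Omega\cap\Omega'$ and $\Omega+\Omega'=\{s+t:s\in\Omega,\ t\in\Omega'\}$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ define the two sets. The intersection is defined by $\min(f,g)$, and the sum by the ordinary convolution $f*g$. We must show that $f*g\in\mathcal V$.

The operation $(F\star F')(t)=\int F(t-s)\,dF'(s)$ is bilinear, and on two curves it gives a rational affine function of $F_{X+X'}$. So $\mathcal V$ is closed under $\star$. For the ramp $\rho=\cut_{0,L}$ we have $(g\star\rho)(t)=\int_{t-L}^tg$, and therefore
\[
\bigl(f\star(g\star\rho)\bigr)(t)=(f*g)(t)-(f*g)(t-L).
\]
For large $L$, the positive part of this function is $f*g$.
\end{proof}

\begin{theorem}\label{empty}
From a constructible set $\Omega$ one can compute a game $G$, with payoffs in $[0,1]$, such that $v_G(1/2)$ exists, equals $1/2$ if $\Omega$ is empty, and exceeds $1/2$ otherwise.
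\end{theorem}

\begin{proof}
Let $f=F-F'$ define $\Omega$. Since $f$ has compact support, $F$ and $F'$ have the same range $[l,u]$. Let their normalizations be $F_X$ and $F_{X'}$, with $X$ and $X'$ independent, and put $Z=X-X'$. Then $\int f=-(u-l)\,\mathbb EZ$. The curve $F_Z$ lies in $\mathcal M$, because $\mathcal M$ is closed under mirror images and convolution. Theorem \ref{calculus} and Proposition \ref{average} give a game with
\[
v_G(1/2)=1-\mathbb E\,\phi(Z)=1-\phi(0)+\kappa\int f
\]
for some $\kappa>0$. Change the payoffs by a rational affine map of small positive slope that sends $1-\phi(0)$ to $1/2$. Finally, $\int f\ge0$, with equality exactly when $\Omega$ is empty.
\end{proof}

\section{Encoding Equations}

It remains to find a constructible set that is nonempty exactly when a given equation has a solution. We will store a tuple of integers in one real number, appending each integer by an addition and discarding bad results by an intersection. Je\.z and Okhotin \cite{JO} use addition and intersection in a similar way on the digits of natural numbers. They have recursion available. We are limited to finitely many operations, and use unit fractions in place of digits.

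In this section $K_*$ is a large multiple of $4$, and all denominators $K$ and $k$ exceed $K_*$. Unless noted otherwise, the constants in $O(\cdot)$ depend only on the polynomials and exponents at hand and can be computed from them. Each statement holds once $K_*$ exceeds a bound that can be computed in the same way.

\subsection{Sets of Unit Fractions}

\begin{lemma}\label{comb}
Let $\gamma\in\{1,2\}$, let $D\ge7$ be an integer, and let $\psi\in\mathbb Q[z]$ be divisible by $z^6$. Put $z_k=1/k+\psi(1/k)$. There is a constructible set $C_\gamma(\psi,D)$ that is a union of intervals $I_k$, one for each $k>K_*$ with $k\equiv\gamma\pmod4$, such that
\[
\{t:|t-z_k|\le\tfrac13k^{-D}\}\ \subset\ I_k\ \subset\ \{t:|t-z_k|\le k^{-D}\}\ \subset\ \{t:|t-1/k|\le k^{-5}\}.
\]
\end{lemma}

\begin{proof}
Write $k=4n+\gamma$. The interval $[1/(4n+4),1/(4n))$ contains $1/k$, at distance at least $k^{-2}$ from both ends. On this interval, with $e_j=\gamma+4c_j$,
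\[
\frac{S_j}4=\frac1{k-e_j}=\sum_{i=0}^{D-1}e_j^{\,i}\,k^{-i-1}+O(k^{-D-1}).
\]
The numbers $e_0,\dots,e_{D-1}$ are distinct, so their Vandermonde matrix is invertible. Hence there are rational linear combinations $g$ and $h$ of $S_0,\dots,S_{D-1}$ whose values on this interval are, for every $n\ge10$,
\[
g=z_k+O(k^{-D-1}),\qquad h=\tfrac12k^{-D}+O(k^{-D-1}).
\]
Both vanish for $t\le0$. Let $\chi$ be the indicator function of $t<1/K_*$. If $K_*=4n_*$, then $\chi$ is an affine function of the cut of $S_0$ to $[1/n_*,1/(n_*-1)]$. Therefore $\mathcal V$ contains
\[
f(t)=\min\Bigl(\chi(t),\ \max\bigl(0,\ h(t)-|\cut_{-1,1}(t)-g(t)|\bigr)\Bigr).
\]
This function vanishes outside $(0,1/K_*)$. For each $n\ge n_*$, its graph over the $n$th interval is a tent with center $g$, and with height and half-width $h$, lying strictly inside the interval. The heights tend to $0$, so $f$ is continuous. The open bases of the tents are the required intervals $I_k$.
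\end{proof}

The next lemma says that adding a unit fraction with even denominator cannot turn one odd denominator into another.

\begin{lemma}\label{lock}
Let $K$ and $K'$ be odd, let $k$ be even, and suppose that $m=\min(K,K',k)\ge30$. If
\[
\Bigl|\frac1{K'}+\frac1k-\frac1K\Bigr|\le3m^{-5},
\]
then $K=K'$.
\end{lemma}

\begin{proof}
Otherwise the three integers are distinct. If $m\ne K$, the expression exceeds $1/m-1/(m+1)>3m^{-5}$. So $m=K$. Call the other two integers $p<q$. From $2/p\ge1/K-3K^{-5}$ we get $p\le3K$, and from $1/q\ge1/K-1/(K+1)-3K^{-5}$ we get $q\le3K^2$. The expression is a fraction with denominator $Kpq\le9K^4$ and odd numerator $Kk+KK'-K'k$. Its absolute value is thus at least $1/(9K^4)>3K^{-5}$, a contradiction.
\end{proof}

\subsection{Codes and Tests}

Fix primes $E_1>\dots>E_n\ge7$ with $E_{i-1}>2E_i$ for $2\le i\le n$. A \textbf{configuration} $(K,y)$ consists of integers $K>K_*$ and $y_1,\dots,y_n$, all congruent to $1$ modulo $4$, with $|y_i|\le3K$. Put $k_0=K$ and $k_i=K^{E_i}+y_i$ for $i\ge1$, so that $k_1,\dots,k_n$ are congruent to $2$ modulo $4$. The \textbf{code} of the configuration is
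\[
\sigma(K,y)=\frac1{k_0}+\frac1{k_1}+\dots+\frac1{k_n}.
\]

\begin{define}
A \textbf{test} is a pair $(T,D)$, where $D\ge6E_1$ is an integer and
\[
T(K,y)=\sum_{i=0}^n\psi_i(1/k_i),\qquad\psi_i\in\mathbb Q[z].
\]
We require that each monomial $z^e$ of $\psi_0$ has $e\ge6E_1$, and that each monomial $z^e$ of $\psi_i$ with $i\ge1$ has $eE_i\ge6E_1$.
\end{define}

Thus every $\psi_i$ is divisible by $z^6$, and $\psi_i(1/k_i)=O(K^{-6E_1})$. To a test we attach the sets
\[
R_0=C_1(\psi_0,D),\qquad R_i=\bigl(R_{i-1}+C_2(\psi_i,D)\bigr)\cap C_1(z^{E_i},\,2E_i-1),\qquad R(T,D)=R_n.
\]
They are constructible by Lemmas \ref{sets} and \ref{comb}.

\begin{lemma}\label{load}
Let $(T,D)$ be a test.
\begin{itemize}
\item[(a)] Each $t\in R(T,D)$ is within $(n+1)K^{-D}$ of $\sigma(K,y)+T(K,y)$ for some configuration $(K,y)$.
\item[(b)] Fix integers $y_i\equiv1\pmod4$. For all sufficiently large $K\equiv1\pmod4$, every number within $\frac13K^{-D}$ of $\sigma(K,y)+T(K,y)$ lies in $R(T,D)$.
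\end{itemize}
\end{lemma}

\begin{proof}
For (a), we show by induction that each $t\in R_i$ is within $(i+1)K^{-D}$ of $\sum_{j\le i}(1/k_j+\psi_j(1/k_j))$, for some $K,y_1,\dots,y_i$ meeting the conditions for a configuration. For $i=0$ this is Lemma \ref{comb}.

Let $t=t'+s\in R_i$, with $t'\in R_{i-1}$ and $s\in C_2(\psi_i,D)$. Let $K'$ be the leading denominator that the induction gives for $t'$, and let $k$ be the index of the interval containing $s$. Let $K$ be the index of the interval of $C_1(z^{E_i},2E_i-1)$ containing $t$. Since $E_j>2E_i$ for $1\le j<i$, we have
\[
t'=\frac1{K'}+O(K'^{-2E_i-1}),\qquad\Bigl|s-\frac1k\Bigr|\le k^{-5},\qquad\Bigl|t-\frac1K-K^{-E_i}\Bigr|\le K^{1-2E_i}.
\]
In particular $|t'-1/K'|\le K'^{-5}$ and $|t-1/K|\le K^{-5}$, so Lemma \ref{lock} gives $K=K'$. Subtracting, we obtain
\[
|s-K^{-E_i}|\le K^{1-2E_i}+O(K^{-2E_i-1}).
\]
It follows that $\frac12K^{E_i}\le k\le\frac32K^{E_i}$, and then that $|1/k-K^{-E_i}|\le2K^{1-2E_i}$. So $y_i=k-K^{E_i}$ satisfies $|y_i|\le3K$ and $y_i\equiv1\pmod4$. Finally, $s$ is within $k^{-D}\le K^{-D}$ of $1/k+\psi_i(1/k)$, which completes the induction.

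For (b), start from $1/K+\psi_0(1/K)+\varepsilon\in R_0$, where $|\varepsilon|\le\frac13K^{-D}$. Add the numbers $1/k_i+\psi_i(1/k_i)\in C_2(\psi_i,D)$ in order. The $i$th partial sum is $1/K+K^{-E_i}+O(K^{-2E_i})$, with a constant that now depends on $y$. For large $K$ the error is below $\frac13K^{1-2E_i}$, so this sum lies in $R_i$.
\end{proof}

Given tests $(T_1,D_1),\dots,(T_m,D_m)$, let $D=\max_sD_s$ and put
\begin{equation}\label{omega}
\Omega=R(0,D)\cap R(T_1,D_1)\cap\dots\cap R(T_m,D_m).
\end{equation}

\begin{lemma}\label{decode}
If $\Omega$ is nonempty, then some configuration satisfies $|T_s(K,y)|\le(2n+2)K^{-D_s}$ for every $s$. Conversely, suppose that fixed integers $y_i\equiv1\pmod4$ satisfy $T_s(K,y)=O(K^{-D_s-1})$ as $K\to\infty$, for every $s$. Then $\Omega$ is nonempty.
\end{lemma}

\begin{proof}
Let $t\in\Omega$. Lemma \ref{load}(a) gives a configuration $(K,y)$ for the test $(0,D)$, and a configuration $(K',y')$ for the test $(T_s,D_s)$. It is enough to show that they coincide, since the bound then follows by subtraction.

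The number $t$ is within $K^{-5}$ of $1/K$ and within $K'^{-5}$ of $1/K'$, so $K=K'$. Hence $\sigma(K,y)-\sigma(K,y')=O(K^{-6E_1})$. Suppose that $y\ne y'$, and let $i$ be the largest index at which they differ. As $|y_i-y_i'|\ge4$, the $i$th terms of the two codes differ by at least $K^{-2E_i}$. The terms with $1\le j<i$ are $O(K^{-2E_i-1})$, and all remaining terms agree. This is a contradiction.

For the converse, Lemma \ref{load}(b) shows that $\sigma(K,y)\in\Omega$ for all large $K\equiv1\pmod4$.
\end{proof}

\subsection{Tests for Sums and Squares}

\begin{theorem}\label{dioph}
From a polynomial with integer coefficients one can compute a constructible set that is nonempty if and only if the polynomial has an integer zero.
\end{theorem}

\begin{proof}
We first simplify the equation. Introduce unknowns for intermediate results, and use $2mm'=(m+m')^2-m^2-m'^2$ for products. This gives an equivalent system of linear equations and equations $m'=m^2$. Now replace each unknown $m$ by $y=4m+1$. The equation $m'=m^2$ becomes $y^2=4y'+2y-5$. We split it into $y''=y^2$ and a linear equation, where $y''\equiv1\pmod4$ is a new unknown. Lastly, make a duplicate of each unknown that gets squared, and list the duplicates first.

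We arrive at a system in unknowns $y_1,\dots,y_n\equiv1\pmod4$ with two kinds of equations:
\begin{itemize}
\item[(i)] linear equations $\sum a_iy_i=c$ with integer coefficients;
\item[(ii)] equations $y_j=y_i^2$ with $j\ne i$, each accompanied by a linear equation $y_h=y_i$ with $h<i$ and $h\ne j$.
\end{itemize}

Choose primes $E_1,\dots,E_n$ as above. For a multiple $L\ge7E_1$ of $E_i$, put $e=L/E_i-1$ and
\[
\ell_{i,L}=\frac{K^{-eE_i}-k_i^{-e}}e.
\]
Since $eE_i\ge6E_1$, this expression may be used in a test. Expanding $(1+y_iK^{-E_i})^{-e}$, with $|y_i|\le3K$ and $E_i\ge7$, gives
\begin{equation}\label{taylor}
\ell_{i,L}=K^{-L}\Bigl(y_i-\frac L{2E_i}\,y_i^2K^{-E_i}+O(K^{-E_i-2})\Bigr)=K^{-L}\bigl(y_i+O(K^{2-E_i})\bigr),
\end{equation}
uniformly over configurations.

For an equation of type (i), take $L=7E_1\cdots E_n$, $D=L+1$ and $T=\sum a_i\ell_{i,L}-cK^{-L}$. By \eqref{taylor},
\begin{equation}\label{linear}
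T=K^{1-D}\Bigl(\sum a_iy_i-c+O(K^{-2})\Bigr).
\end{equation}

For an equation of type (ii), the Chinese Remainder Theorem gives $L\ge7E_1$ such that $E_hE_i$ divides $L$ and $E_j$ divides $L+E_i$. Take $D=L+E_i+1$ and
\[
T=\frac{2E_i}L\,(\ell_{h,L}-\ell_{i,L})-\ell_{j,L+E_i}.
\]
Use the first expansion in \eqref{taylor} for $i$, and the second for $h$ and $j$. Since $E_h>2E_i\ge E_i+7$, we find that
\begin{equation}\label{square}
T=K^{1-D}\bigl(y_i^2-y_j+O(K^{-2})\bigr)\qquad\text{whenever }y_h=y_i.
\end{equation}

Let $\Omega$ be the set \eqref{omega} for these tests. If $y$ solves the system, then each test has $T=O(K^{-D-1})$, and $\Omega$ is nonempty by Lemma \ref{decode}. Conversely, if $\Omega$ is nonempty, take the configuration supplied by that lemma. By \eqref{linear}, each integer $\sum a_iy_i-c$ is $O(1/K)$. Since $K>K_*$, it is zero. In particular all the equations $y_h=y_i$ hold, and \eqref{square} shows in the same way that $y_j=y_i^2$.
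\end{proof}

\section{Undecidability}

\subsection{Main Theorem}

We can now assemble the pieces.

\begin{theorem}\label{main}
There is an algorithm that takes a polynomial $p$ with integer coefficients and produces a finite acyclic game $G$, with rational payoffs in $[0,1]$, with the following properties.
\begin{itemize}
\item[(1)] Under real-valued all-pay bidding with equal budgets, $G$ has a value $w$, which does not depend on the tie-breaking rule.
\item[(2)] The discrete values $v(G_{a,b})$ converge to $w$ as $a+b\to\infty$ and $a/(a+b)\to1/2$.
\item[(3)] If $p$ has no integer zero then $w=1/2$, and if $p$ has an integer zero then $w>1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems \ref{dioph} and \ref{empty} give (2) and (3), and Lemma \ref{rounding} gives (1).
\end{proof}

The theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} states that for every recursively enumerable set $\mathcal H\subset\mathbb N$ there is an integer polynomial $p$ such that $c\in\mathcal H$ if and only if $p(c,m_1,\dots,m_r)=0$ has an integer solution. So fairness is undecidable. In fact the graph need not vary.

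\begin{theorem}\label{fixed}
There is one finite acyclic colored graph with the following property. From any Turing machine one can compute rational payoffs in $[0,1]$ for its terminals such that (1) and (2) of Theorem \ref{main} hold, with $w>1/2$ if the machine halts and $w=1/2$ if it does not.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the set of indices of halting machines. Run the proof of Theorem \ref{dioph} on the system $p(m_0,\dots,m_r)=0$, $m_0=c$. The input $c$ affects only $K_*$ and one coefficient of one test. In Lemma \ref{comb}, these affect only the coefficients of the linear combination $g$ and the levels at which $S_0$ is cut to form $\chi$. A term $\lambda S_j$ can always be written as $(\lambda+\mu)S_j-\mu S_j$ with $\mu=|\lambda|+1$. So for every $c$, the final curve $F_Z$ is built by the same sequence of operations. Only the constants in the changes of payoffs and in the cuts depend on $c$.

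Neither of those two operations alters a graph, or enlarges the interval on which a curve lives. By induction along the sequence, we can therefore choose intervals on which all the curves live without reference to $c$. The remaining choices that affect the graph are the positions of auxiliary steps, the sizes of translations, the lengths of ramps and the number of shrinkings. Each depends only on these intervals and on earlier such choices. (The weight $p$ in Proposition \ref{operations}(d) enters only through changes of payoffs and cuts.) Hence the graph is the same for every $c$.
\end{proof}

\subsection{Discrete Bidding}

For each pair $(a,b)$, the value $v(G_{a,b})$ is a rational number that can be found by backward induction. The behavior of these numbers as the chip count grows is another matter.

\begin{corollary}\label{discrete}
Let $d$ be the depth of the graph in Theorem \ref{fixed}. No algorithm decides, from rational payoffs on this graph, whether $v(G_{n,n+2d})>1/2$ for some $n$. Nor does any algorithm decide whether this holds for all sufficiently large $n$. When such an $n$ exists, the least one is not bounded by any computable function of the payoffs.
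\end{corollary}

\begin{proof}
If the machine does not halt, Lemma \ref{rounding} gives $v(G_{n,n+2d})\le1/2$ for every $n$. If it halts, these values converge to $w>1/2$. A computable bound on the least $n$ would let us decide halting by solving finitely many discrete games.
\end{proof}

This also bears on the choice of moves. Suppose that $A$, holding $n$ chips against $n+2d$, may move either to $G$ or to a draw with payoff $1/2$. Then it is undecidable whether taking the draw is optimal for all large $n$. In finite single-pay games, by contrast, the moves needed for large chip counts are among those singled out by the Richman thresholds \cite[Theorem 3.12]{DP}.

Our results concern exact values. The values of our games can still be approximated to any accuracy, by the two bounds in Lemma \ref{rounding}. The construction relies on three features of the model: intermediate terminal payoffs, the winner's right to make the opponent move, and the payment of bids to the opponent. We do not know whether fairness stays undecidable when any one of them is removed.

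\end{document}
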